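# Finding Representatives on a Geodesic Surface: A Quasi-Polynomial Approximation Scheme and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-DHR problem of Wu, Gao, Agarwal, and Yang asks for k diverse, high-value representatives of a surface of n answers. In its geodesic version, the impact of a representative is its value times a Gaussian of the distance along the surface. The greedy algorithm has ratio 1 − 1/e. We determine how long it takes to get near the optimum when k and the bandwidth of the Gaussian are part of the input.

On two-dimensional surfaces, and on all planar graphs, we compute a (1 − ε)-approximation in time $\exp((\log n)^{3/2+o(1)})$ for every fixed ε > 0. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent 3/2 is optimal for deterministic approximation schemes, even on full square grids. Under that hypothesis the problem therefore has no polynomial-time approximation scheme, unlike planar k-median and facility location. Hard bandwidths are rare, however. For fixed ε, time $n^{1+o(1)}$ suffices on two-dimensional lattice surfaces with constant bandwidth, and on any planar graph for all but $o(\log n)$ octaves of the bandwidth. In each fixed dimension three or higher, it is NP-hard to improve on 1 − 1/e by any constant.

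## 1 Introduction

When a query has many answers, it is useful to view them as a surface, with position describing an answer and elevation giving its value. Wu, Gao, Agarwal, and Yang [28] proposed to summarize such a surface by solving *k-DHR*. Each of k representatives has an impact that is proportional to its value and decays with distance. Each answer receives the largest impact available, and the value-weighted total is maximized.

They pointed out that distance measured *along the surface* has a modeling advantage, because it separates peaks divided by a deep valley. It was also the more expensive choice, costing $O(n^2\log n)$ time for the distances alone. Their guarantee of 1 − 1/e uses only submodularity, which leaves open what the surface itself is worth to an algorithm.

A two-dimensional surface is a planar graph, so one expects a polynomial-time approximation scheme (PTAS). The following example shows the obstacle.

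**Example 1 (One region passes through another).** *Three paths meet at a vertex o. On the first lies a representative s of value 1, at distance 1 from o. On the second lies s′, of value $e^4$, at distance 2. At distance t along the third path, their impacts are $e^{-(1+t)^2}$ and $e^{4-(2+t)^2}$. Thus s′ wins at o, but s wins for t > 1/2. Since s also wins at its own position, its region is disconnected.*

**Existing Methods.** Local search gives a PTAS for planar k-median [9] and for coverage problems with planar exchange graphs [8]. For shortest-path metrics, the analysis contracts the region of each center to obtain a planar graph. Example 1 rules this out. Portal methods [14, 17] do not need connected regions, but here one portal may have to carry information about many representatives at once.

**Our Contributions.** We show that this obstacle is real and measure its cost. The kernel parameter C, which sets the bandwidth, is part of the input.

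- On planar graphs, a (1 − ε)-approximation can be computed in time $\exp(O((\log n)^{3/2}(\log\log n)^6))$ for every fixed ε (Theorem 3).
- Assume the Satisfiability Hypothesis, stated in Section 2. For every γ > 0 there is a fixed ε > 0 that no deterministic algorithm achieves in time $\exp(O((\log n)^{3/2-\gamma}))$. This holds on full square grids, with exactly the geodesic distance of [28] (Theorem 2).
- For fixed ε > 0 and γ ∈ (0, 2/3), time $n^{1+o(1)}$ suffices on any planar instance, except for C in at most $2(\ln n)^{1/3+\gamma}$ intervals $[2^i,2^{i+1})$. It also suffices on two-dimensional lattice surfaces for every constant C (Theorem 4).
- In each fixed dimension d ≥ 3, the ratio 1 − 1/e is optimal for polynomial time unless P = NP (Theorem 1).

The exponent 3/2 has the same source in both bounds. A separator can be crossed at about log n distinguishable places, and about $\sqrt{\log n}$ representatives can share each place by passing through one another. The algorithm enumerates these possibilities. The lower bound, which is the main construction, routes an arbitrary bounded-degree graph through nearly all of them. Its routes are the orbits of a chaotic recurrence that describes ties between Gaussian impacts.

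## 2 The Geodesic k-DHR Problem

A *d-dimensional lattice surface* is a set $\mathcal D\subset\mathbb Z^d$ of n points together with values $g:\mathcal D\to\mathbb R_{\ge0}$, not all zero. Points at distance 1 are neighbors, and the neighbor graph G is connected. Following [28], with identity covariance, the edge pq has length
$$\sqrt{1+\alpha^2(g(p)-g(q))^2},\qquad \alpha=\frac{\text{Euclidean diameter of }\mathcal D}{\max g-\min g},$$
where α = 0 if g is constant. Let $\delta_G$ be the shortest-path distance. Given C > 0, put $\operatorname{dist}=\sqrt{C/2}\,\delta_G$.

**(The Geodesic k-DHR Problem)** *Find a set S of at most k points maximizing*
$$\mathcal G(S)=\sum_{p\in\mathcal D}g(p)\max_{s\in S}\;g(s)\,e^{-\operatorname{dist}(p,s)^2}.$$

An empty maximum is 0. By monotonicity, requiring exactly k points makes no difference. We write $S^*$ for an optimal solution, and OPT or OPT(C) for its value.

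Our algorithms accept any *planar instance*, in which G is a connected planar graph with arbitrary positive edge lengths and g is arbitrary. Their running times count arithmetic operations.

The **Satisfiability Hypothesis (SH)** [24] says that for no γ > 0 can 3-SAT on formulas of size m be solved deterministically in time $2^{O(m^{1-\gamma})}$. The recently announced refutations of the Exponential Time Hypothesis do not refute SH [20].

## 3 Hardness of Geodesic k-DHR

We first show how to simulate a weighted graph by a surface, which settles dimensions three and higher. We then construct the planar graph needed for dimension two.

### 3.1 From Graphs to Surfaces

A *two-weight instance* is a graph Γ with edge lengths and disjoint nonempty sets of *facilities* and *clients*. Facilities have values v(s), and clients have weights w(p). The objective is
$$\mathcal F(S)=\sum_{\text{clients }p}w(p)\max_{\text{facilities }s\in S}v(s)\,e^{-d_\Gamma(p,s)^2}.$$
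On a surface, the single function g must supply the values, the weights, and the lengths.

**Lemma 1.** *Fix d ≥ 2. Let Γ be a two-weight instance, planar if d = 2, with at most X vertices, at least one edge, lengths in [0, X], and values and weights in [1/X, X]. In time $X^{O(1)}$ one can construct a surface on a full grid $[M]^d$, numbers C, Z > 0, and an identification of the facilities with grid points, such that*
$$\mathcal G(S)/Z=\mathcal F(S)\pm O(1/X)\qquad\text{for every }S\subseteq[M]^d\text{ with }|S|\le X.$$

*Proof.* Split vertices using zero-length edges so that all degrees are at most 3, preserving planarity. The resulting graph has a crossing-free orthogonal drawing of polynomial size in $\mathbb Z^d$, by [26] for d = 2 and by [13] for d ≥ 3. Make every unit segment of the drawing an edge. Give the length of an original edge to one of its segments, and length zero to the others. After replacing X by a larger integer polynomial in X, we may assume that Γ is a subgraph of the grid $[X]^d$ with at most X vertices and at most X edges.

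*Construction.* Put $\mu=X^{-4}$, $\theta=X^{-10}$, $P=8X^c$, and M = (X+1)P, where c is a large constant. A vertex x has the *site* Px. An edge becomes the straight *corridor* between two sites. A client has a *plateau*, the $\ell_\infty$-ball of radius P/8 around its site. Sites, corridors, and plateaus form the *skeleton*. Define g as follows.

- The site of a facility s has value v(s), and is identified with s.
- Every point on the plateau of p has value μw(p)/X.
- Other skeleton points have value 0, with one exception. In the middle third of the corridor of an edge of length ℓ, the values alternate between 0 and μ for exactly $2\lfloor \ell/(2\theta)\rfloor$ steps. Call these steps *bumps*.
- A point off the skeleton has value 2μ or 3μ, according to the parity of its coordinate sum.

Let A be the number of points on a plateau and set Z = Aμ/X. The plateau of p then has total value Zw(p). We have α ≥ P. Set $C=2\theta^2/(\alpha\mu)^2$. In the metric dist, a step that changes g by Δg has length between
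$$\theta|\Delta g|/\mu\quad\text{and}\quad\theta|\Delta g|/\mu+\theta/(\mu P).$$
In particular, every bump, and every step with an endpoint off the skeleton, has length at least θ.

*Distances.* Let s be a facility and let p′ lie on the plateau of p. We claim that
$$\min\{X,d_\Gamma(s,p)\}-2\theta X\le \operatorname{dist}(s,p')\le d_\Gamma(s,p)+O(X^{-4}).\tag{1}$$
For the upper bound, follow a shortest path of Γ and then walk within the plateau. The height changes at bumps contribute at most $d_\Gamma(s,p)$. There are O(X) height changes at facility sites and plateau rims, each contributing at most $\theta X/\mu=X^{-5}$. The O(XP) steps contribute a further $O(X\theta/\mu)$.

For the lower bound, let d′ be the metric of Γ with edge lengths rounded down to multiples of 2θ. Call the $\ell_\infty$-ball of radius P/4 around a site its *hub*. Define φ to be min{X, d′(s,x)} on the skeleton points in the hub of x. Extend φ along each corridor, with values in [0, X], so that it changes only at bumps and by at most θ at each.

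Cut any grid path from s to p′ at its skeleton points. We show that each piece is at least as long as the change of φ across it. A piece with j ≥ 2 steps has length at least jθ. If j ≥ P/8, this is at least X. If j < P/8, the two ends lie in a common hub or on a common corridor, so φ changes by at most jθ. A piece with a single step changes φ only if it is a bump. Thus the path has length at least φ(p′), and (1) follows.

*Objective.* By (1), $e^{-\operatorname{dist}(s,p')^2}=e^{-d_\Gamma(s,p)^2}\pm O(X^{-4})$. The facilities of S therefore earn $Z(\mathcal F(S)\pm O(1/X))$ from the plateaus. Other members of S have value at most 3μ and add at most $3\mu X^2Z$.

It remains to count the points outside the plateaus. At most $X^{O(1)}P^{d-1}$ of them lie within X/θ grid steps of the skeleton or of S, with an exponent independent of c. Each contributes at most $X^2$. The others have distance at least X from S and contribute at most $X^2e^{-X^2}$ each. Since $Z\ge(P/4)^dX^{-5}$, the total is O(Z/X) for large c. □

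It suffices to know the input lengths, values, and weights to within $X^{-10}$, since such a perturbation changes $\mathcal F$ by O(1/X). We may thus take g and C to be rational with O(log n) bits.

**Theorem 1.** *For every fixed d ≥ 3 and ε > 0, it is NP-hard to approximate geodesic k-DHR on full grids $[M]^d$ within 1 − 1/e + ε.*

*Proof.* For every ε′ > 0, it is NP-hard to distinguish set systems in which k sets cover all m elements from those in which any k sets cover at most (1 − 1/e + ε′)m elements [16]. Let Γ be the incidence graph, with all edge lengths $\sqrt{\ln m}$. Sets are facilities of value 1, and elements are clients of weight m. An incident pair earns 1. A nonincident pair is at least three edges apart and earns at most $m^{-8}$. Apply Lemma 1 with X polynomial in the input size. □

### 3.2 Routing a Graph through Words

For dimension two, we start from the following consequence of Dinur's PCP theorem [11] and the reductions of Papadimitriou and Yannakakis [22].

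**(Gap Vertex Cover)** *There are constants Δ and ζ > 0 and a polynomial-time reduction with the following property. It maps a 3-CNF formula of size m to an integer $k_0$ and a graph H with $N=m(\log m)^{O(1)}$ vertices and maximum degree at most Δ. The vertex cover number of H is at most $k_0$ if the formula is satisfiable, and at least $k_0+\zeta N$ otherwise.*

Fix an integer h ≥ 6. For the rest of this section, asymptotic notation refers to N → ∞ with h fixed. Put
$$B=\lceil N^{1/(3h)}\rceil,\qquad T=6h+1,\qquad \eta=B^{-h-4}.$$

Orient the edges of H and replace each by a path of T edges, obtaining H′. The original vertices form *layer* 0, and the t-th internal vertices of the paths form layer t. Every edge of H′ goes from a layer t to layer t+1 modulo T. Subdividing an edge twice raises the vertex cover number by exactly one. Hence H′ has the same additive gap ζN at the threshold
$$k=k_0+3h|E(H)|.$$

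Give each vertex x of H a word in $[B]^{2h}$, using no word more than $B^h$ times. Let $\omega^x\in[B]^{\mathbb Z}$ be its periodic extension. For an edge e = (x,y), define a sequence by
$$\omega^e_t=\omega^x_t\quad(t<2h),\qquad \omega^e_t=\omega^y_{t-T}\quad(t\ge4h),$$
leaving the 2h positions in between free. The *window at t* of a sequence ω is $(\omega_{t-h},\dots,\omega_{t+h-1})$. The free block plays the role of the intermediate destination in Valiant–Brebner routing [27].

**Lemma 2.** *The free positions can be filled in polynomial time so that, for each 0 < t < T, at most $T\Delta B^h$ edges have any given window at t.*

*Proof.* Process the edges one at a time. Call a word *full at t* if it has reached the stated bound.

Suppose the window at t of the current edge has f free positions. Its other 2h − f symbols are consecutive symbols of one endpoint's sequence. At most $\Delta B^{h+f}$ edges agree with the current edge in those positions. Therefore at most $B^f/T$ of the $B^f$ completions are full at t.

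Over all t, at most a fraction (T−1)/T of the $B^{2h}$ free blocks are forbidden. We find another by enumeration. □

Each vertex of H′ now has a sequence and a time. An original vertex x has $\omega^x$ and time 0. The t-th internal vertex of e has $\omega^e$ and time t. The *window of a vertex* is the window of its sequence at its time. Within a layer, each window belongs to $O(B^h)$ vertices.

### 3.3 From Words to Coordinates

We next turn sequences into numbers. The formulas below are chosen to produce ties between impacts in Section 3.4.

Choose a T-periodic sequence $r_t\in\{2,3,4\}$ with $r_t\ne r_{t+1}$. Put $W=4B^{-2}$ and K = 104B, so that WK = o(1). For i ∈ [B], let $I_i\subset[0,W]$ be the closed interval with center $c_i=(4i-2)B^{-3}$ and radius $B^{-3}$. Distinct intervals are at least $2B^{-3}$ apart.

Let τ be the K-Lipschitz triangle wave on [0, W] with $\tau(u)=K(u-c_i)$ on each $I_i$. Then $|\tau|\le KB^{-3}=o(1)$. For u, u′ ∈ [0, W], define
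$$\rho_t(u)=\sqrt{r_t^2+2\tau(u)},\qquad \kappa_t(u)=\frac1{\rho_t(u)}-\frac1{r_{t+1}},\qquad Q_t(u,u')=\frac{u'-u}{\kappa_t(u)}.$$
For large B, both $\rho_t$ and $\kappa_t$ are K-Lipschitz, and $1/13\le|\kappa_t|\le1$. Consequently $|Q_t|\le13W$, and the Lipschitz constant of $Q_t$ in the maximum norm is at most 26 + 169WK ≤ 27.

An *orbit* of ω is a sequence $(u_t)_{t\in\mathbb Z}$ with $u_t\in I_{\omega_t}$ such that the numbers $q_t=Q_t(u_t,u_{t+1})$ satisfy
$$q_t=q_{t-1}+\tau(u_t).\tag{2}$$
The next lemma uses the contraction argument familiar from the anti-integrable limit in dynamics [2].

**Lemma 3.**

*(a) Every $\omega\in[B]^{\mathbb Z}$ has a unique orbit.*

*(b) If two sequences agree at all positions at distance less than i from t, their orbits differ by at most $B^{-i}$ at t.*

*(c) If two orbits differ by at most η in both $u_t$ and $q_{t-1}$, their sequences have the same window at t.*

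*Proof.* Equation (2) says that $(u_t)$ is a fixed point of the map
$$u_t\ \longmapsto\ c_{\omega_t}+\frac{Q_t(u_t,u_{t+1})-Q_{t-1}(u_{t-1},u_t)}{K}.$$
This map preserves $\prod_t I_{\omega_t}$, because $26W/K=B^{-3}$. It contracts the supremum norm by a factor 54/K ≤ 1/B. This proves (a).

Write $\delta u_t$ and $\delta q_t$ for the absolute differences between two orbits. Wherever the symbols agree, the fixed-point equation gives
$$\delta u_t\le B^{-1}\max\{\delta u_{t-1},\delta u_t,\delta u_{t+1}\}.$$
Induction on i proves (b).

For (c), let $D_t=\max\{\delta u_t,\delta q_{t-1}\}$. We have $u_{t+1}=u_t+\kappa_t(u_t)q_t$. The products $\kappa_t(u_t)q_t$ of the two orbits differ by at most $\delta q_t+13WK\,\delta u_t\le\delta q_t+\frac12\delta u_t$. Together with (2), this gives
$$\delta q_t\le(K+1)D_t,\qquad \delta u_{t+1}\le\delta q_t+\tfrac32\delta u_t,$$
$$\delta u_t\le2(\delta u_{t+1}+\delta q_t),\qquad \delta q_{t-1}\le\delta q_t+K\,\delta u_t.$$
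Hence $D_{t+1}\le5KD_t$ and $D_t\le5KD_{t+1}$. If $D_t\le\eta$, then $D_{t+i}\le(5K)^h\eta=O(B^{-4})$ for |i| ≤ h. This is less than the gap between distinct intervals, so the symbols agree. □

Let s be a vertex of H′ with time t, and let $(u_i)$ be the orbit of its sequence. Choose a multiple u(s) of $\eta^2$ within $O(B^h\eta^2)$ of $u_t$, so that vertices with the same layer and window get different multiples. Lemma 2 allows us to do this greedily. Set
$$q^-(s)=q_{t-1},\qquad q^+(s)=q^-(s)+\tau(u(s)).$$

**Lemma 4.**

*(a) For every edge (s,s′) of H′ leaving layer t, both $q^+(s)$ and $q^-(s')$ equal $Q_t(u(s),u(s'))+o(\eta)$.*

*(b) If distinct vertices of one layer have the same value of u, their values of $q^-$ differ by more than η, and so do their values of $q^+$.*

*Proof.* Rounding $u_t$ to u(s) changes τ and $Q_t$ by $O(KB^h\eta^2)=o(\eta)$. Thus (a) follows from (2) when s and s′ have the same sequence.

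The remaining edges are the first and last on the path of some e = (x,y). By Lemma 3(b), the orbits of $\omega^e$ and $\omega^x$ differ by at most $B^{-2h+1}=o(\eta)$ at times 0 and 1. The recurrence is T-periodic, so the same bound holds at times T−1 and T between the orbit of $\omega^e$ and the shifted orbit of $\omega^y$. Since $Q_t$ is 27-Lipschitz, (a) holds for these edges too.

In (b), the two vertices have different windows, by the choice of u. Their unrounded values $u_t$ differ by o(η). Lemma 3(c) therefore forces their values of $q^-$ to differ by more than η. To obtain $q^+$, we add the same number to both. □

### 3.4 The Planar Instance

Let U ⊂ (0, W) be the set of all numbers u(s). For each t modulo T, *junction* t is a grid graph on the points $(U\cup\{0\})^2$, with Euclidean edge lengths. For each u ∈ U, *wire* (t,u) is a path of length 1 from the point (0,u) of junction t−1 to the point (u,0) of junction t.

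This graph is planar. Arrange the junctions in a ring, with their corners (0,0) facing inward. The wires between consecutive junctions then run in parallel, ordered by u. We obtain Γ by attaching facilities and clients as leaves.

**Facilities.** Each vertex s of H′ is a facility. If s is in layer t, write $\rho=\rho_t(u(s))$ and put
$$b^-(s)=r_t-1-\frac{q^-(s)}{r_t},\qquad b^+(s)=\rho-1-\frac{q^+(s)}{\rho},$$
$$a(s)=r_t^2-2q^-(s)=\rho^2-2q^+(s).$$
Attach s to wire (t,u(s)), at distance $(1+b^--b^+)/2$ from its start, by an edge of length $(b^-+b^+-1)/2$. This is possible because $b^\pm=r_t-1+o(1)$. The paths from s to the start and to the end of the wire have lengths $b^-(s)$ and $b^+(s)$.

**Clients.** Each edge p = (s,s′) of H′ is a client. If p leaves layer t, write u = u(s), u′ = u(s′), and $q(p)=Q_t(u,u')$. Attach p to the point (u,u′) of junction t by an edge of length 1 + y, where
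$$y=\frac{q(p)}{\rho_t(u)}-u'=\frac{q(p)}{r_{t+1}}-u=o(1).$$
The two expressions agree by the definition of $Q_t$.

For a facility x and a client p, define
$$\operatorname{gain}(x,p)=a(x)+2q(p)-d_\Gamma(x,p)^2.$$

**Lemma 5.** *If x is an endpoint of p in H′, then $-o(\eta^2)\le\operatorname{gain}(x,p)\le0$. Otherwise $\operatorname{gain}(x,p)\le-\eta^2/20$.*

*Proof.* Use the notation above for p, and write q = q(p) and $\bar u=u(x)$.

*Case 1: x is in layer t.* A shortest path from x to p goes to the end of the wire of x and then crosses junction t. Any other route traverses a whole additional wire, whereas junctions have diameter o(1) and $b^+-b^-=o(1)$. Write $\rho=\rho_t(u)$ and $\bar\rho=\rho_t(\bar u)$. Then
$$d_\Gamma(x,p)=b^+(x)+|\bar u-u|+u'+1+y=\bar\rho+\xi,\qquad \xi=|\bar u-u|+\frac q\rho-\frac{q^+(x)}{\bar\rho}.$$
Substituting $a(x)=\bar\rho^2-2q^+(x)$ gives
$$\operatorname{gain}(x,p)=-2\bar\rho\,|\bar u-u|-\frac{2q(\bar\rho-\rho)}{\rho}-\xi^2.$$
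The middle term has absolute value at most $26WK|\bar u-u|=o(1)\cdot|\bar u-u|$. If $\bar u\ne u$, then $|\bar u-u|\ge\eta^2$, and the gain is at most $-3\eta^2$.

If $\bar u=u$, the gain is $-(q-q^+(x))^2/\rho^2$, where $\rho^2\le16+o(1)$. By Lemma 4, $|q-q^+(x)|$ is o(η) for x = s and at least (1 − o(1))η for x ≠ s. Both claims follow.

*Case 2: x is in layer t+1.* Write $r=r_{t+1}$. In the same way, using the second expression for y,
$$d_\Gamma(x,p)=b^-(x)+|\bar u-u'|+u+1+y=r+\xi,\qquad \xi=|\bar u-u'|+\frac{q-q^-(x)}r.$$
Hence $\operatorname{gain}(x,p)=-2r|\bar u-u'|-\xi^2$, and we conclude as in Case 1.

*Case 3: x is in another layer i.* Every path to p traverses a whole wire other than that of x. Thus $d_\Gamma(x,p)\ge r_i+1-o(1)$, while $a(x)=r_i^2+o(1)$. The gain is at most −5 + o(1). □

**Theorem 2.** *Assume SH. For every γ > 0 there is an ε > 0 such that no deterministic algorithm finds a (1 − ε)-approximation for geodesic k-DHR on full square grids in time $\exp(O((\log n)^{3/2-\gamma}))$. In particular, there is no PTAS.*

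*Proof.* Multiply all lengths of Γ by 1/η, and set
$$v(x)=e^{a(x)/\eta^2},\qquad w(p)=e^{2q(p)/\eta^2}.$$
Facility x now earns $e^{\operatorname{gain}(x,p)/\eta^2}$ from client p. By Lemma 5, this lies in [1 − o(1), 1] if x covers p in H′. Otherwise it is at most $1-c_0$, where $c_0=1-e^{-1/20}$.

The graph Γ has $N^{O(1)}$ vertices, so Lemma 1 applies with $X=\lceil e^{17/\eta^2}\rceil$. The orbits are needed only to precision $X^{-O(1)}$, which takes O(log X) iterations of the contraction on O(log X) coordinates. The construction takes time $X^{O(1)}$ and produces a square grid with
$$\log n=O(\eta^{-2})=O\big(N^{2/3+8/(3h)}\big).$$

Let $m'\le T\Delta N/2$ be the number of edges of H′, and put $\varepsilon=c_0\zeta/(T\Delta)$. Run a (1 − ε)-approximation algorithm, and count the edges of H′ left uncovered by the facilities in its output S.

If the formula is unsatisfiable, this count is at least ζN, since adding one endpoint of each uncovered edge gives a vertex cover.

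If the formula is satisfiable, some k facilities achieve $\mathcal F\ge(1-o(1))m'$. Lemma 1 then gives $\mathcal F(S)\ge(1-\varepsilon-o(1))m'$. Each uncovered edge loses at least $c_0$, so the count is at most
$$(\varepsilon+o(1))\,m'/c_0\le(1/2+o(1))\,\zeta N.$$

The count therefore decides satisfiability. We may assume γ < 1/2. Choose h so that
$$\Big(\frac32-\gamma\Big)\Big(\frac23+\frac8{3h}\Big)<1.$$
Since $N=m(\log m)^{O(1)}$, an algorithm with the stated running time contradicts SH. □

## 4 Algorithms

We now match Theorem 2. Consider a planar instance, scaled so that max g = 1. Then 1 ≤ OPT ≤ n. Assume that 1/ε ≥ 2 is an integer.

For R ≥ 1, let $\mathcal G_R$ be the objective in which impacts at distance greater than R are set to zero. We give an algorithm, Relay, that competes with $\mathcal G_R(S^*)$, and we choose R afterwards.

### 4.1 Ports and Links

This subsection adapts the portal and shortcut construction of Filtser and Le [17].

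Fix a shortest-path tree with root o. For an *offset* j ∈ {0, …, 1/ε − 1}, partition the vertices into the *annuli*
$$2R(j+i/\varepsilon)\le\operatorname{dist}(o,v)<2R(j+(i+1)/\varepsilon),\qquad i\in\mathbb Z.$$
Let $G_j$ be G without the edges between different annuli. Call p *safe* if all vertices within distance R of p lie in its annulus. Each vertex is unsafe for at most one offset. As in Baker's method [4], for some offset the safe vertices therefore contribute at least $(1-\varepsilon)\mathcal G_R(S^*)$. We try all offsets and analyze that one.

The *stem* of v is the part of the tree path from v to o that lies in the annulus of v. We use two standard linear-time constructions.

- Consider a triangulated planar graph with a rooted spanning tree. Its faces, joined across non-tree edges, form a tree. Assigning to each face the root paths of its three corners gives a tree decomposition [15].
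- Every n-node tree has a rooted binary tree decomposition with O(n) nodes, constant width, and depth O(log n) [6].

Apply the first construction to each annulus, after deleting the later annuli, contracting the earlier ones to a root, and triangulating. Remove the contracted root from the bags. Join the resulting trees arbitrarily, apply the second construction to the joined tree, and replace each old node by its bag.

This gives a binary tree decomposition of $G_j$ with O(n) nodes and depth O(log n). Each bag is a union of O(1) stems, and the stem of each vertex is one of those listed for some bag.

Say that a node at depth i *sees* itself and, if i ≥ 1, its ancestors at depths $2^b\lfloor(i-1)/2^b\rfloor$ for b ≥ 0. This relation has three properties.

1. A node sees O(log log n) nodes.
2. The nodes that see x are all the descendants of x down to some depth, including x.
3. For some ν = O(log log n), any two nodes are the ends of a sequence $x_0,\dots,x_\nu$, in order along their tree path and with repetitions allowed, in which one node of each consecutive pair sees the other.

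For the third property, split the tree path at the common ancestor and decompose both ranges of depths into dyadic intervals.

Put σ = ε/(νR). The *portals* of a stem are its two ends and each of its vertices at which $\lfloor\operatorname{dist}(o,\cdot)/\sigma\rfloor$ differs from the value at the parent. A stem has O(R/(εσ)) portals, which can be listed by following precomputed pointers. Every vertex of the stem is within σ of one of them.

A *port* is a pair consisting of a node and a portal of one of its stems. Each vertex v has a designated *home port* whose portal is v.

Thorup's oracle [25] estimates distances in an undirected planar graph from above, within a factor 1 + β. It needs $O(n\beta^{-2}\log^3n)$ preprocessing time and O(1/β) time per query. Take β = σ/(2R). Join two ports, possibly equal, by a *link* if one of their nodes sees the other and their estimated distance is at most 3R. The length of the link is the least multiple of σ strictly above the estimate. It lies in (0, 4R] and is at least the true distance.

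**Lemma 6.** *If p is safe and dist(s,p) ≤ R, then the home ports of s and p are joined by a walk of ν links whose total length z satisfies $z^2\le\operatorname{dist}(s,p)^2+16\varepsilon$.*

*Proof.* Take the sequence $x_0,\dots,x_\nu$ between the nodes of the two home ports. A shortest path from s to p lies in $G_j$, so it meets the bags of these nodes in order. Replace each intermediate meeting point by a portal within distance σ.

Consecutive portals are at distance at most 2R. They are therefore linked, and the length of the link exceeds their distance by at most 2σ. Hence
$$z\le\operatorname{dist}(s,p)+4\sigma\nu=\operatorname{dist}(s,p)+4\varepsilon/R.$$
Squaring proves the lemma. □

### 4.2 The Relay Algorithm

A representative with value $e^a$ at distance z from a portal has impact $e^{a-(z+t)^2}$ after a further distance t. Few pairs (a,z) suffice to describe the best impact for all t. This is a one-dimensional form of Dudley's approximation of convex bodies [12].

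**Lemma 7.** *Let Λ be a nonempty finite set of pairs (a,z) with z ∈ [0, Y], and let β > 0. Some subset of at most $2Y/\sqrt\beta+1$ pairs preserves $\max_{(a,z)\in\Lambda}\,(a-(z+t)^2)$ to within β for all t ∈ [0, Y].*

*Proof.* For each t, choose a maximizing pair $(a_t,z_t)$, and let $f_t(x)=a_t-(z_t+x)^2$. For any t and t′,
$$[f_t(t)-f_{t'}(t)]+[f_{t'}(t')-f_t(t')]=-2(z_t-z_{t'})(t-t').$$
Both brackets are nonnegative, so $z_t$ is nonincreasing in t.

The quantity $t-z_t$ lies in [−Y, Y]. Divide this range into intervals of length $\sqrt\beta$, group the values of t accordingly, and keep the pair of one t from each nonempty group. Within a group, $|t-t'|+|z_t-z_{t'}|\le\sqrt\beta$. The identity then gives $f_t(t)-f_{t'}(t)\le\beta/2$. □

Call s a *candidate* if g(s) ≥ ε/n. In this section, let a(s) be ln g(s) rounded down to a multiple of ε. Put Y = 4νR and
$$\lambda=(\nu+1)\big(2Y\sqrt{\nu/\varepsilon}+1\big)=O(R\,\varepsilon^{-1/2}\nu^{5/2}).$$

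A *signal* is a pair (a,z), where a = a(s) for some candidate s and z ∈ [0, Y] is a multiple of σ. A *labeling* places at most λ signals on each port, subject to two rules.

- A signal with z = 0 must be (a(s), 0), placed on the home port of a candidate s. We then say that s is *opened*.
- A signal (a,z) with z > 0 must have a *witness*: a signal (a, z−ℓ) at the other end of a link of length ℓ.

The *profit* of a labeling is $\sum_p g(p)\max e^{a-z^2}$, where the maximum is over the signals on the home port of p.

**Lemma 8.** *A labeling that opens S has profit at most $\mathcal G(S)$. Some labeling opens at most k candidates and has profit at least $(1-O(\varepsilon))\mathcal G_R(S^*)-\varepsilon$.*

*Proof.* Follow witnesses from a signal (a,z). Since z strictly decreases, we reach an opened candidate s with a(s) = a, within distance z of the starting portal. This proves the first claim.

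For the second, let $\Lambda_0$ place (a(s), 0) on the home port of each candidate $s\in S^*$. Given $\Lambda_i$, offer to each port π all signals (a, z+ℓ) such that $(a,z)\in\Lambda_i(\pi')$ and π′π is a link of length ℓ. Let $\Lambda_{i+1}(\pi)$ be the subset of these given by Lemma 7 with β = ε/ν. Signals in $\Lambda_i$ have z ≤ 4Ri, so the union of $\Lambda_0,\dots,\Lambda_\nu$ is a labeling.

Let p be safe, and let $s\in S^*$ be a candidate within distance R of p. Take the walk $\pi_0,\dots,\pi_\nu$ of Lemma 6, and let $t_i\le Y$ be its remaining length after $\pi_i$. By induction on i, some $(a,z)\in\Lambda_i(\pi_i)$ satisfies
$$a-(z+t_i)^2\ge a(s)-t_0^2-i\varepsilon/\nu.$$
Indeed, passing the signal along the next link leaves the left side unchanged, and pruning loses at most ε/ν.

At i = ν we obtain $a-z^2\ge\ln g(s)-\operatorname{dist}(s,p)^2-18\varepsilon$. Unsafe vertices account for at most $\varepsilon\,\mathcal G_R(S^*)$, and noncandidate representatives for at most ε. □

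**Lemma 9.** *A set S of at most k vertices with $\mathcal G(S)\ge(1-O(\varepsilon))\mathcal G_R(S^*)-O(\varepsilon)$ can be found deterministically in time*
$$n\cdot\exp\!\Big(O\big(R^3\varepsilon^{-5/2}\log^6(R\varepsilon^{-1}\log n)\big)\Big).$$

*Proof.* Assign to each node the ports of all nodes that it sees. By properties 1 and 2, this is a tree decomposition of the graph of links. Its bags have size $O(\nu^2R^2/\varepsilon^2)$, and the highest bag containing a port is that of the port's own node.

Relay performs dynamic programming on this decomposition. A state lists the signals on each port of the bag. It also has one bit per signal, recording whether a witness has been found in the current subtree.

A transition requires the labels of a node and its children to agree on shared ports. It sets a bit if a child has set it or if the current bag contains a witness. For the node's own ports, it checks the two rules, counts the opened candidates, and adds the profit of the home ports.

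There are $(R\varepsilon^{-1}\log n)^{O(1)}$ possible signals. The number of states at a node is therefore
$$\exp\!\Big(O\big(\nu^2R^2\varepsilon^{-2}\cdot\lambda\cdot\log(R\varepsilon^{-1}\log n)\big)\Big),$$
and the number of transitions is polynomial in this.

To enforce the budget, ignore profit terms below ε/n, which loses at most ε. Nonzero partial profits then lie in [ε/n, n]. Group them into geometric classes of ratio 1 + ε/log n, with a separate class for zero. For each state and class, keep a partial labeling that opens the fewest candidates. Over O(log n) levels this loses a factor 1 − O(ε), and it never increases the number opened.

At the root, return the most profitable entry that opens at most k candidates. Lemma 8 gives the guarantee. Substituting λ and ν gives the running time, which absorbs the preprocessing and the choice of offset. □

**Theorem 3.** *On every planar instance, a (1 − ε)-approximation for geodesic k-DHR can be computed deterministically in time*
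$$\exp\!\Big(O\big(\varepsilon^{-5/2}L^{3/2}\log^6(L/\varepsilon)\big)\Big),\qquad L=\ln(n/\varepsilon).$$

*Proof.* Take $R^2=L$. Then $\mathcal G_R(S^*)\ge\mathrm{OPT}-ne^{-R^2}=\mathrm{OPT}-\varepsilon$. Apply Lemma 9, use OPT ≥ 1, and rescale ε. □

### 4.3 From Quasi-Polynomial to Almost Linear Time

A much smaller R suffices unless the optimum is very sensitive to the bandwidth.

**Theorem 4.** *Fix ε > 0 and γ ∈ (0, 2/3), and let $E=(\ln n)^{2/3-\gamma}$. There is a deterministic $n^{1+o(1)}$-time algorithm that returns a (1 − ε)-approximation on every planar instance satisfying*
$$\mathrm{OPT}(C/2)\le e^E\,\mathrm{OPT}(C).\tag{3}$$

*(a) For any given graph, values, and k, condition (3) holds for all C outside at most $2(\ln n)^{1/3+\gamma}$ intervals $[2^i,2^{i+1})$.*

*(b) On two-dimensional lattice surfaces with n sufficiently large, it holds for all $C\ge e^{-E/2}$.*

*Proof.* Take $R^2=2E+2\ln(1/\varepsilon)$. For z > R we have $e^{-z^2}\le e^{-R^2/2}e^{-z^2/2}$. Hence (3) implies
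$$\mathrm{OPT}(C)-\mathcal G_R(S^*)\le e^{-R^2/2}\,\mathrm{OPT}(C/2)\le\varepsilon\,\mathrm{OPT}(C).$$
Since $R^3=O((\ln n)^{1-3\gamma/2})$, Lemma 9 runs in time $n^{1+o(1)}$. Rescaling ε gives the guarantee.

For (a), suppose that (3) fails somewhere in $[2^i,2^{i+1})$. Since OPT is nonincreasing in C, we have $\mathrm{OPT}(2^{i-1})/\mathrm{OPT}(2^{i+1})>e^E$. All ratios of this form are at least 1, and their product is at most $n^2$. So at most 2(ln n)/E of them exceed $e^E$.

For (b), let V be the sum of the k largest numbers $g(p)^2$. Choosing the corresponding points shows that OPT(C) ≥ V. Extend g by zero to $\mathbb Z^2$. By Cauchy–Schwarz, $\sum_{s\in S}g(s)g(s+x)\le V$ for every $x\in\mathbb Z^2$ and every S with |S| ≤ k. Geodesic distance is at least Euclidean distance, so replacing each maximum in $\mathcal G$ by a sum gives
$$\mathrm{OPT}(C/2)\le V\sum_{x\in\mathbb Z^2}e^{-C\|x\|^2/4}=O(1+1/C)\,V.$$
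This proves (b). □

### 4.4 Discussion

**Choosing C.** On a square grid, the bandwidths between one grid step and the width of the domain span Θ(log n) octaves. Theorem 4(a) covers all but a vanishing fraction of them. Part (b) covers constant C, the regime of the experiments in [28]. The instances of Theorem 2 instead have a very small C. The constants in Relay are large, and we make no claim about its practical speed.

**Why the problem is only quasi-polynomially hard.** The values and weights in the proof of Theorem 2 need just $N^{O(1)}$ bits. With h = 6, that proof thus shows that planar *two-weight* instances, with weights written in binary, have no PTAS unless P = NP. In k-DHR every answer can represent itself, which gives $\mathrm{OPT}\ge\max g^2$. This limits the useful range of the kernel to $O(\sqrt{\log n})$ and makes Theorem 3 possible.

## 5 Related Work

**Representatives and coverage.** Wu et al. [28] introduced k-DHR and derived its greedy guarantee from [21]. Their NP-hardness proof concerns exact solutions with a different kernel. We know of no earlier approximation scheme or inapproximability result for the geodesic version.

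Backurs and Har-Peled [3] give a PTAS for any nonincreasing service function in fixed Euclidean dimension, with freely placed centers that have no individual values. Chaplick et al. [8] and Bhore, Chan, and Manurangsi [5] improve on 1 − 1/e for several geometric coverage problems. Chan and Grant [7] show how simple crossing objects lead to APX-hardness. In our reduction, crossing wires alone would encode only about log n vertices, which would not exclude polynomial time. The sharing of wires in Lemma 4 supplies the additional factor.

**Planar clustering.** Planar k-median and facility location have PTASs [9, 10], and Voronoi separators give fast exact algorithms for related problems [19]. Annuli and portals on shortest paths appear in the work of Eisenstat, Klein, and Mathieu [14]. Shortcutting the decomposition to O(log log n) hops is due to Filtser and Le [17]. Our addition is the use of pruned sets of signals, together with a lower bound matching their cost.

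**Quasi-polynomial hardness.** Subexponential-size reductions have excluded a PTAS for other problems with quasi-polynomial schemes, including free games [1] and geometric covering at polylogarithmic density [18]. Routing constraints through de Bruijn graphs, as our windows do, is standard in PCP constructions [23].

## 6 Conclusion

Under SH, near-optimal geodesic representatives on a two-dimensional surface cost $\exp((\log n)^{3/2\pm o(1)})$ time in the worst case, in the sense of Theorems 2 and 3. For most bandwidths they cost almost linear time. In three or more dimensions, the greedy ratio is optimal unless P = NP. Theorem 2 gives only a small constant gap, so the best worst-case ratio attainable in polynomial time in two dimensions remains open.
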